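\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\intercal}}

\title{A proof of imitation in polynomially many iterations\\ of inverse reinforcement learning\\ for generic intentions}
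\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Wasserstein inverse reinforcement learning with the projected subgradient method converges in the Wasserstein distance itself, for arbitrary compact feasible sets and almost every weight vector of the expert. On the unit ball of $\R^d$, outside a $\delta$-fraction of the weights, the squared distances of all iterates sum to $O(d^3/\delta^2)$, whatever the number of demonstrations. For weights in the simplex and $N$ demonstrations with features in $\{0,\dots,M\}^d$, outside a $\delta$-fraction of the weights, every demonstration is reproduced exactly after $O(N^2d^4M^2/\delta^2)$ iterations. The earlier bounds for this method on general integer programs are exponential in $d$.

In addition, we prove that cutting planes reach distance $\varepsilon$ in $O(d\log(d/(\delta\varepsilon)))$ iterations, and that the optimal cumulative error of the actions over $T\ge d^2$ states fixed in advance is $\Theta(d\log T)$ for a uniformly random weight. Some weights must be excluded: in the worst case no deterministic method that only calls the solver has any rate of imitation, even for $d=2$.
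\end{abstract}

\section{Introduction}

Mathematical optimization can automate a task such as shift scheduling only after someone has decided how the competing objectives are to be weighted. Inverse reinforcement learning (IRL) \cite{NR00,AN04} infers these weights, which we call the \emph{intention}, from the decisions of an expert. Its user wants the optimizer, when run with the learned weights, to make the decisions that the expert made.

Wasserstein inverse reinforcement learning (WIRL) expresses this goal as the minimization of the Wasserstein distance between the trajectories of the learner and those of the expert. Kitaoka and Eto \cite{KE23a} restricted the critic to linear functions and exchanged a maximum with a minimum. They obtained a convex function $F$, the suboptimality loss, and proved that the projected subgradient method drives $F$ to its minimum. They asked whether the learner then imitates the expert. The difficulty is that the solver is discontinuous in the weights, so that two actions of nearly equal reward can be far apart.

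Later work answered the question for polyhedral feature sets \cite{KE23b,K24}. There the method reproduces the data after finitely many iterations, for almost every intention. The explicit bound of Kitaoka \cite{K26a}, for $N$ demonstrations with $d$ integer features of range $M$, is $(dMN)^{O(d)}$, and the margin on which it rests can indeed be exponentially small. Feature sets that are not polyhedral, such as those of quadratic programs, need not have any margin. The recent optimal bounds for online inverse optimization \cite{S26,GGL26} hold for all compact sets, but they control the reward of the learner's actions and not their distance from the expert's actions.

In this paper, we show that the obstruction is confined to a small set of intentions. The feasible sets are arbitrary and compact. The intention is arbitrary up to a random perturbation of relative size $\sigma$, as in smoothed analysis \cite{ST04}; the case $\sigma=1$ is a uniformly random intention. We prove the following.
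\begin{enumerate}
\item With probability $1-\delta$, the projected subgradient method reaches Wasserstein distance $\mathrm{poly}(d)/(\delta\sigma\sqrt K)$ within $K$ iterations. The bound involves neither $N$ nor the shape of the feasible sets, and the learning rate needs neither $\delta$ nor $\sigma$.
\item For integer features, the same method imitates exactly after $O(N^2d^4M^2/(\delta\sigma)^2)$ iterations. With cutting planes, $O(d\log(dMN/(\delta\sigma)))$ iterations suffice.
\item On $T$ states fixed in advance and revealed one at a time, the expected total distance between the learner's and the expert's actions is $O(d\log(dT/\sigma))$. This is optimal for $\sigma=1$ and $T\ge d^2$.
\end{enumerate}
All three follow from one inequality. For most intentions, and simultaneously for all feasible actions, the loss of reward dominates the squared mean distance from the expert's actions.

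In \S\ref{sec:wirl}, we recall WIRL. In \S\ref{sec:moo}, we describe the multi-objective setting and the random intention. In \S\ref{sec:psg}, we prove the inequality and the main theorem, Theorem~\ref{thm:main}. In \S\ref{sec:cg}, we treat cutting planes and online learning. In \S\ref{sec:ex}, we give applications and examples that show the limits of the results. In \S\ref{sec:related}, we discuss earlier work.

\section{Wasserstein inverse reinforcement learning}\label{sec:wirl}

Let $d\ge2$, and let $\|\cdot\|$ be the Euclidean norm. A trajectory is a pair $(s,a)$ of a state $s\in\mathcal S$ and an action $a\in\R^d$, where $\mathcal S$ lies in an inner product space. Let $(s^{(n)},a^{(n)})$, $n=1,\dots,N$, be the trajectories of the expert. A learner with parameter $\phi\in\Phi$ takes the action $a(\phi,s)$ at the state $s$. We put
\[
\mathbb P_E:=\frac1N\sum_{n=1}^N\delta_{(s^{(n)},a^{(n)})},\qquad
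\mathbb P_\phi:=\frac1N\sum_{n=1}^N\delta_{(s^{(n)},a(\phi,s^{(n)}))}.
\]
The aim of WIRL is to minimize
\[
W(\mathbb P_E,\mathbb P_\phi)=\sup\Bigl\{\int r\,d\mathbb P_E-\int r\,d\mathbb P_\phi\Bigm| r\text{ is $1$-Lipschitz}\Bigr\}.
\]
By pairing trajectories with the same index, we have
\begin{equation}\label{eq:e}
W(\mathbb P_E,\mathbb P_\phi)\le e(\phi):=\frac1N\sum_{n=1}^N\bigl\|a(\phi,s^{(n)})-a^{(n)}\bigr\|.
\end{equation}
The learner can evaluate $e(\phi)$. We say that $\phi$ \textbf{imitates exactly} if $e(\phi)=0$.

\section{WIRL for multi-objective optimization}\label{sec:moo}

Let $X(s)$ be a non-empty compact set of feasible decisions, and let $h$ be a continuous map to $\R^d$ whose components are the objectives. The solver is any fixed selection
\[
a(\phi,s)\in\argmax_{a\in h(X(s))}\phi\tp a .
\]
We write $A_n:=h(X(s^{(n)}))$ for the feature sets, and $\bar A:=\frac1N(A_1+\dots+A_N)$ for their Minkowski average. The expert has an unknown intention $\phi_0\in\Phi$, and $a^{(n)}=a(\phi_0,s^{(n)})$. We set
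\[
g(\phi):=\frac1N\sum_{n=1}^N\bigl(a(\phi,s^{(n)})-a^{(n)}\bigr),\qquad
F(\phi):=\phi\tp g(\phi),\qquad R(\phi):=-\phi_0\tp g(\phi).
\]
Here $F$ is the convex function studied in \cite{KE23a}, $g(\phi)$ is a subgradient of $F$, and $R$ is the true reward lost by the learner. Each player is optimal for its own weights, so $F\ge0$ and $R\ge0$. Hence
\begin{equation}\label{eq:FR}
g(\phi)\tp(\phi-\phi_0)=F(\phi)+R(\phi)\ge R(\phi).
\end{equation}

We assume that $\Phi$ is compact and convex, has diameter $D$, and spans $\R^d$. Then either $\Phi$ has an interior point, or its affine hull is a hyperplane that misses the origin. We put $\widehat\Phi:=\Phi$ in the first case and $\widehat\Phi:=\Conv(\{0\}\cup\Phi)$ in the second. We fix $\lambda>0$ such that
\begin{equation}\label{eq:lambda}
\text{each $A_n$ is contained in a translate of $\lambda\widehat\Phi$.}
\end{equation}
By convexity, $\bar A$ has the same property. If $\Phi$ is the unit ball and contains every $A_n$, we can take $\lambda=1$ and $D=2$. If $\Phi$ is the simplex $\Delta^d:=\{\phi\in\R_{\ge0}^d\mid\sum_i\phi_i=1\}$ and $A_n\subset[0,M]^d$, we can take $\lambda=dM$ and $D=\sqrt2$.

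\begin{definition}\label{def:generic}
Let $0<\sigma\le1$. The intention is \textbf{$\sigma$-generic} if, after the feasible sets and an arbitrary point $\bar\phi\in\Phi$ have been fixed, $\phi_0$ is drawn uniformly from
\[
\Phi_\sigma:=(1-\sigma)\bar\phi+\sigma\Phi .
\]
The learner knows neither $\bar\phi$ nor $\sigma$.
\end{definition}

\section{A proof of imitation theorem with the projected subgradient method}\label{sec:psg}

We begin with a quantitative form of the uniqueness of a maximizer.

\begin{definition}
Let $A\subset\R^d$ be non-empty and compact, and let $\gamma>0$. A vector $\phi\in\R^d$ is \textbf{$\gamma$-isolating} for $A$ if there is $a\in A$ such that
\begin{equation}\label{eq:iso}
\phi\tp(a-b)\ge\frac\gamma2\|a-b\|^2\qquad\text{for all }b\in A .
\end{equation}
We denote the set of such vectors by $I_\gamma(A)$.
\end{definition}

The point $a$ in \eqref{eq:iso} is the unique maximizer of $\phi$ on $A$, and we denote it by $a_\phi$. The set $I_\gamma(A)$ is closed because $A$ is compact, and it does not change when $A$ is translated.

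The next lemma is an isolation lemma for arbitrary compact sets. Its proof combines the shift of the weights by an optimal solution, from Ta-Shma's proof \cite{T15} of the isolation lemma of \cite{MVV87}, with the comparison of volumes on a contact set in the Alexandrov--Bakelman--Pucci method \cite{CC95}.

\begin{lemma}\label{lem:iso}
For every compact set $Y\subset\R^d$,
\[
\vol\bigl(I_\gamma(A)\cap(Y+\gamma A)\bigr)\ge\vol(Y).
\]
\end{lemma}

\begin{proof}
Define $\Psi\colon I_\gamma(A)\to\R^d$ by $\Psi(\phi):=\phi-\gamma a_\phi$. For $\phi,\psi\in I_\gamma(A)$, the sum of two instances of \eqref{eq:iso} is
\[
(\phi-\psi)\tp(a_\phi-a_\psi)\ge\gamma\|a_\phi-a_\psi\|^2 .
\]
Therefore $\|\Psi(\phi)-\Psi(\psi)\|^2\le\|\phi-\psi\|^2-\gamma^2\|a_\phi-a_\psi\|^2$, and $\Psi$ is $1$-Lipschitz.

Let $y\in Y$. Choose $a\in A$ that maximizes $y\tp a+\frac\gamma2\|a\|^2$, and put $\phi:=y+\gamma a$. For every $b\in A$,
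\[
\phi\tp(a-b)\ge\frac\gamma2\bigl(\|b\|^2-\|a\|^2\bigr)+\gamma a\tp(a-b)=\frac\gamma2\|a-b\|^2 .
\]
Thus $\phi\in I_\gamma(A)\cap(Y+\gamma A)$ and $\Psi(\phi)=y$. So the image of this compact set under $\Psi$ contains $Y$. A $1$-Lipschitz map does not increase $d$-dimensional Hausdorff measure, which is Lebesgue measure on $\R^d$. This proves the lemma.
\end{proof}

\begin{proposition}\label{prop:prob}
Let $A$ be a fixed non-empty compact subset of a translate of $\lambda\widehat\Phi$, and let $\phi_0$ be $\sigma$-generic. Then
\[
\Pr\bigl[\phi_0\notin I_\gamma(A)\bigr]\le\frac{2d\lambda\gamma}{\sigma}.
\]
\end{proposition}

\begin{proof}
Let $Q:=\widehat{\Phi_\sigma}$. We first show that $Q$ contains a translate of $\frac\sigma2\widehat\Phi$. This is clear if $\Phi$ has an interior point. Otherwise, every point of $\widehat\Phi$ has the form $tu$ with $t\in[0,1]$ and $u\in\Phi$, and
\[
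\frac12\bar\phi+\frac\sigma2tu=\frac{1+\sigma t}{2}\bigl((1-\sigma')\bar\phi+\sigma'u\bigr),
\qquad \sigma':=\frac{\sigma t}{1+\sigma t}\le\sigma .
\]
The point in parentheses lies in $\Phi_\sigma$ and its coefficient is at most $1$, so the left-hand side lies in $Q$.

After translating $A$, we may therefore assume that $\gamma A\subset\theta Q$, where $\theta:=2\lambda\gamma/\sigma$. We may also assume $\theta<1$. For $Y:=(1-\theta)Q$, convexity gives $Y+\gamma A\subset Q$. By Lemma~\ref{lem:iso}, a uniform point of $Q$ is $\gamma$-isolating with probability at least $(1-\theta)^d\ge1-d\theta$.

If $\Phi$ has an interior point, then $Q=\Phi_\sigma$ and we are done. Otherwise $Q$ is a cone with base $\Phi_\sigma$, and a uniform point of $Q$ can be written as $t\phi_0$ with $t\in(0,1]$ and $\phi_0$ uniform on $\Phi_\sigma$. If $t\phi_0$ satisfies \eqref{eq:iso}, then so does $\phi_0$.
\end{proof}

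We apply this proposition only once, to $\bar A$. At first sight it then controls only the mean of the errors, in which errors at different states may cancel. However, $\bar A$ also contains the points obtained by deviating from the expert on any subset of the states, and this controls the mean of the norms.

\begin{lemma}\label{lem:key}
Assume $\phi_0\in I_\gamma(\bar A)$. For arbitrary $b_n\in A_n$, put $z_n:=a^{(n)}-b_n$ and $r:=\frac1N\sum_n\phi_0\tp z_n$. Then
\[
(1)\ \ \Bigl\|\frac1N\sum_{n=1}^Nz_n\Bigr\|^2\le\frac{2r}{\gamma},\qquad
(2)\ \ \max_n\|z_n\|^2\le\frac{2N^2r}{\gamma},\qquad
(3)\ \ \Bigl(\frac1N\sum_{n=1}^N\|z_n\|\Bigr)^2\le\frac{2\pi d\,r}{\gamma}.
\]
\end{lemma}

\begin{proof}
The point $\bar a:=\frac1N\sum_na^{(n)}$ maximizes $\phi_0$ on $\bar A$, so it is the point in \eqref{eq:iso}. For $J\subset\{1,\dots,N\}$, put $z_J:=\frac1N\sum_{n\in J}z_n$ and $r_J:=\phi_0\tp z_J$. Since $\bar a-z_J\in\bar A$, we have
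\begin{equation}\label{eq:subset}
\|z_J\|^2\le 2r_J/\gamma .
\end{equation}
Every $\phi_0\tp z_n$ is non-negative, so $r_J\le r$. Taking for $J$ the whole set gives (1), and taking a singleton gives (2).

For (3), let $u\in\R^d$ and $J:=\{n\mid u\tp z_n\ge0\}$. By \eqref{eq:subset} and $r_J+r_{J^c}=r$,
\[
\frac1N\sum_{n=1}^N|u\tp z_n|=u\tp(z_J-z_{J^c})
\le\|u\|\sqrt{2/\gamma}\,\bigl(\sqrt{r_J}+\sqrt{r_{J^c}}\bigr)\le2\|u\|\sqrt{r/\gamma}.
\]
We average over a standard Gaussian vector $u$. Since $\mathbb E|u\tp z|=\sqrt{2/\pi}\,\|z\|$ and $\mathbb E\|u\|\le\sqrt d$, we obtain (3).
\end{proof}

We take $b_n=a(\phi,s^{(n)})$. If $\phi_0\in I_\gamma(\bar A)$, then for every $\phi$,
\begin{equation}\label{eq:key}
\|g(\phi)\|^2\le\frac2\gamma R(\phi),\qquad e(\phi)^2\le\frac{2\pi d}{\gamma}R(\phi).
\end{equation}
If moreover every $A_n$ lies in $\mathbb Z^d$, then
\begin{equation}\label{eq:int}
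e(\phi)>0\quad\Longrightarrow\quad R(\phi)\ge\frac{\gamma}{2N^2}.
\end{equation}

\begin{remark}
Inequality \eqref{eq:key} justifies the restriction to linear critics in WIRL. The largest value of a linear critic of norm one is $\|g(\phi)\|$, and $R(\phi)\le\|\phi_0\|\|g(\phi)\|$. Hence
\[
\|g(\phi)\|\le W(\mathbb P_E,\mathbb P_\phi)\le\bigl(2\pi d\,\|\phi_0\|\,\|g(\phi)\|/\gamma\bigr)^{1/2}.
\]
\end{remark}

Algorithm~\ref{alg:psg} has the same update as the algorithm of \cite{KE23a}. It selects its output by $e$ instead of $F$.

\begin{algorithm}[ht]
\caption{Intention learning with the projected subgradient method}\label{alg:psg}
\begin{algorithmic}[1]
\STATE choose any $\phi_1\in\Phi$
\FOR{$k=1,\dots,K-1$}
\STATE $\phi_{k+1}\leftarrow\Proj_\Phi\bigl(\phi_k-\alpha_kg(\phi_k)\bigr)$
\ENDFOR
\RETURN an element of $\argmin_{\phi\in\{\phi_1,\dots,\phi_K\}}e(\phi)$
\end{algorithmic}
\end{algorithm}

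Besides prescribed learning rates, we use the standard \textbf{adaptive learning rate} \cite{SM10}
\begin{equation}\label{eq:ada}
\alpha_k:=\frac{D}{\sqrt{2S_k}},\qquad S_k:=\sum_{j=1}^k\|g(\phi_j)\|^2 .
\end{equation}
If $S_k=0$, the iterate does not move and $\alpha_k$ is immaterial.

\begin{lemma}\label{lem:sum}
Assume $\phi_0\in I_\gamma(\bar A)$.
\begin{enumerate}
\item[(1)] With the learning rate \eqref{eq:ada}, $\sum_{k=1}^\infty R(\phi_k)\le4D^2/\gamma$.
\item[(2)] If $0<\alpha_k\le\gamma/2$ for all $k\ge k_0$, then $\sum_{k=k_0}^\infty\alpha_kR(\phi_k)\le D^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g_k:=g(\phi_k)$. The projection does not increase the distance to $\phi_0$, so
\begin{equation}\label{eq:step}
g_k\tp(\phi_k-\phi_0)\le\frac{\|\phi_k-\phi_0\|^2-\|\phi_{k+1}-\phi_0\|^2}{2\alpha_k}+\frac{\alpha_k}2\|g_k\|^2 .
\end{equation}

(1) If $g_1=0$, then every $g_k$ and every $R(\phi_k)$ vanishes. Otherwise the rates are positive and non-increasing, and $\sum_{k\le K}\|g_k\|^2/\sqrt{S_k}\le2\sqrt{S_K}$. Summing \eqref{eq:step} gives
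\begin{equation}\label{eq:regret}
\sum_{k=1}^Kg_k\tp(\phi_k-\phi_0)\le\frac{D^2}{2\alpha_K}+\frac12\sum_{k=1}^K\alpha_k\|g_k\|^2\le D\sqrt{2S_K}.
\end{equation}
Let $Z:=\sum_{k\le K}R(\phi_k)$. The left-hand side is at least $Z$ by \eqref{eq:FR}, and $S_K\le2Z/\gamma$ by \eqref{eq:key}. Hence $Z\le2D\sqrt{Z/\gamma}$, that is, $Z\le4D^2/\gamma$.

(2) For $k\ge k_0$, the last term of \eqref{eq:step} is at most $R(\phi_k)/2$ by \eqref{eq:key}. With \eqref{eq:FR}, this gives $\alpha_kR(\phi_k)\le\|\phi_k-\phi_0\|^2-\|\phi_{k+1}-\phi_0\|^2$, and we sum over $k$.
\end{proof}

\begin{theorem}\label{theo:main}\label{thm:main}
Let $A_1,\dots,A_N$ be arbitrary non-empty compact sets satisfying \eqref{eq:lambda}, let $\phi_0$ be $\sigma$-generic, and let $0<\delta<1$. Put
\[
\gamma:=\frac{\delta\sigma}{2d\lambda}.
\]
With probability at least $1-\delta$, the following hold for every initial point and every solver.
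\begin{enumerate}
\item[(1)] With the learning rate \eqref{eq:ada},
\[
\sum_{k=1}^\infty W(\mathbb P_E,\mathbb P_{\phi_k})^2\le\sum_{k=1}^\infty e(\phi_k)^2\le\frac{32\pi d^3\lambda^2D^2}{\delta^2\sigma^2}.
\]
In particular, the output of Algorithm~\ref{alg:psg} has $e\le11d^{3/2}\lambda D/(\delta\sigma\sqrt K)$.
\item[(2)] With the learning rate \eqref{eq:ada}, if every $A_n$ lies in $\mathbb Z^d$, then $\phi_K$ imitates exactly for all $K>8N^2D^2/\gamma^2$. For $\Phi=\Delta^d$ and $A_n\subset\{0,\dots,M\}^d$, this condition reads
\[
K>\frac{64N^2d^4M^2}{\delta^2\sigma^2}.
\]
\item[(3)] If $0<\alpha_k\le\gamma/2$ for all $k\ge k_0$, then $\sum_{k\ge k_0}\alpha_ke(\phi_k)^2\le2\pi dD^2/\gamma$. If moreover every $A_n$ lies in $\mathbb Z^d$, then $\phi_K$ imitates exactly as soon as $\sum_{k=k_0}^K\alpha_k>2N^2D^2/\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:prob}, we have $\phi_0\in I_\gamma(\bar A)$ with probability at least $1-\delta$. On this event, the bounds on the sums follow from \eqref{eq:e}, \eqref{eq:key} and Lemma~\ref{lem:sum}.

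If $e(\phi_k)=0$, then $g(\phi_k)=0$ and the iterate never moves again. So $e(\phi_K)>0$ implies $e(\phi_k)>0$ for all $k\le K$. For integer features, \eqref{eq:int} then gives $R(\phi_k)\ge\gamma/(2N^2)$ for all $k\le K$. For the stated values of $K$, this contradicts Lemma~\ref{lem:sum}.
\end{proof}

The rate \eqref{eq:ada} does not depend on $\delta$. Letting $\delta\to0$, we see that $W(\mathbb P_E,\mathbb P_{\phi_k})\to0$ along the whole sequence of iterates, for almost every intention.

\begin{remark}
Part (3) covers every nonsummable diminishing learning rate, which is the hypothesis of \cite{KE23a}. For $\alpha_k=\beta/\sqrt k$, the rate used in \cite{K26a}, we can take $k_0=\lceil4\beta^2/\gamma^2\rceil$. Since $\sum_{k=k_0}^K\alpha_k\ge2\beta(\sqrt{K+1}-\sqrt{k_0})$, integer features are imitated exactly once $K\ge(\sqrt{k_0}+N^2D^2/(\beta\gamma))^2$. This bound is also polynomial.
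\end{remark}

\begin{remark}
The expert need not be exactly optimal. Suppose that the demonstrations are arbitrary feasible actions, possibly chosen with knowledge of $\phi_0$, whose mean reward is $\eta$ below the optimum. Define $g$ and $e$ from these demonstrations, and let $R_k$ be the learner's mean loss of reward relative to the optimal actions. On the event $\phi_0\in I_\gamma(\bar A)$, we compare both players with the optimal actions by Lemma~\ref{lem:key}, and obtain
\[
\|g(\phi_k)\|^2\le\frac{4(R_k+\eta)}\gamma,\qquad e(\phi_k)^2\le\frac{4\pi d(R_k+\eta)}{\gamma}.
\]
We still have $F\ge0$, so $g(\phi_k)\tp(\phi_k-\phi_0)\ge R_k-\eta$. For $Z:=\sum_{k\le K}(R_k+\eta)$, inequality \eqref{eq:regret} gives $Z-2K\eta\le D\sqrt{8Z/\gamma}\le Z/2+4D^2/\gamma$. Thus, with the rate \eqref{eq:ada},
\[
\frac1K\sum_{k=1}^Ke(\phi_k)^2\le\frac{16\pi d}{\gamma}\Bigl(\eta+\frac{2D^2}{\gamma K}\Bigr).
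\]
\end{remark}

\section{A proof of imitation theorem with the center of gravity method}\label{sec:cg}

When calls to the solver dominate the cost, a more expensive update is worthwhile. The \textbf{center of gravity method} starts from $C_1:=\Phi$. It takes the centroid $\phi_k$ of $C_k$, receives a vector $g_k$, and sets
\[
C_{k+1}:=\{\psi\in C_k\mid g_k\tp(\psi-\phi_k)\le0\}.
\]
In this section, centroids and volumes are taken in the affine hull of $\Phi$.

\begin{proposition}[Gr\"unbaum \cite{G60}]\label{prop:grunbaum}
A closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.
\end{proposition}

We use the usual volume argument in the following form.

\begin{lemma}\label{lem:cuts}
Let $K\ge1$.
\begin{enumerate}
\item[(1)] Let $P\subset\Phi$ have positive volume. If $g_k\tp(\psi-\phi_k)<0$ for all $\psi\in P$ and $k\le K$, then $K\le3\log(\vol\Phi/\vol P)$.
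\item[(2)] If $\|g_k\|\le G$ and $g_k\tp(\phi_k-\phi_0)\ge\tau>0$ for all $k\le K$, then $K\le3d\log(1+DG/\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each $g_k$ defines a non-constant function on the affine hull of $\Phi$, and $P\subset C_{K+1}$. Proposition~\ref{prop:grunbaum} gives $\vol P\le(1-1/\mathrm e)^K\vol\Phi\le \mathrm e^{-K/3}\vol\Phi$.

(2) Let $\rho:=\tau/(\tau+DG)$ and $P:=\phi_0+\rho(\Phi-\phi_0)$. For $\psi\in P$, we have $g_k\tp(\psi-\phi_k)\le-\tau+\rho DG<0$. Since $\vol P\ge\rho^d\vol\Phi$, the claim follows from (1).
\end{proof}

\begin{theorem}\label{thm:cg}
In the setting of Theorem~\ref{thm:main}, let every $A_n$ have diameter at most $G$, and run the center of gravity method with $g_k=g(\phi_k)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(1)] For every $\varepsilon>0$, the method reaches $e(\phi_k)\le\varepsilon$ after at most $3d\log\bigl(1+2\pi dDG/(\gamma\varepsilon^2)\bigr)$ updates.
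\item[(2)] If every $A_n$ lies in $\mathbb Z^d$, it imitates exactly after at most $3d\log(1+2N^2DG/\gamma)$ updates. For $\Phi=\Delta^d$ and $A_n\subset\{0,\dots,M\}^d$, this number is $O\bigl(d\log(dMN/(\delta\sigma))\bigr)$.
\item[(3)] If every $\Conv A_n$ is a polytope with at most $V\ge2$ vertices, whose coordinates are arbitrary real numbers, it imitates exactly after at most $3d\log(NV^2/\sigma)+3\log(1/\delta)$ updates.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1) and (2), we work on the event $\phi_0\in I_\gamma(\bar A)$. By \eqref{eq:FR}, \eqref{eq:key} and \eqref{eq:int}, Lemma~\ref{lem:cuts}(2) applies until the goal is reached, with $\tau=\gamma\varepsilon^2/(2\pi d)$ and $\tau=\gamma/(2N^2)$ respectively.

For (3), consider the hyperplanes $\{\psi\mid\psi\tp(v-v')=0\}$, where $v\ne v'$ are vertices of the same $\Conv A_n$. There are fewer than $NV^2$ of them, and none contains $\Phi$. Up to a null set, they divide $\Phi_\sigma$ into at most $(NV^2)^d$ cells, on each of which all these linear forms have constant non-zero signs. With probability at least $1-\delta$, the intention lies in a cell $P$ with
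\[
\vol P\ge\delta(NV^2)^{-d}\vol\Phi_\sigma\ge\delta\bigl(\sigma/(NV^2)\bigr)^d\vol\Phi .
\]
Every $\psi\in P$ has $a^{(n)}$ as its unique maximizer on $A_n$. So $e(\phi_k)>0$ implies $g_k\tp\psi<0\le g_k\tp\phi_k$, and Lemma~\ref{lem:cuts}(1) applies.
\end{proof}

We turn to online learning \cite{BPS17}. Let $\Phi=\Delta^d$, and let non-empty compact sets $A_1,\dots,A_T\subset[0,1]^d$ be fixed before $\phi_0$ is drawn. In round $t$, the learner is shown $A_t$, chooses $\hat a_t\in A_t$, and then observes the expert's action $a^{(t)}$. We measure the total error of the actions,
\[
E_T:=\sum_{t=1}^T\|\hat a_t-a^{(t)}\|_\infty .
\]

\begin{theorem}\label{thm:online}
\begin{enumerate}
\item[(1)] There is a deterministic learner, which knows $T$ and makes one call to the solver per round, such that $\mathbb E[E_T]=O(d\log(dT/\sigma))$ for every sequence of sets and every $\sigma$-generic intention.
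\item[(2)] For $T\ge d$ and $\sigma=1$, there is a sequence of sets on which every learner, including randomized ones, has $\mathbb E[E_T]\ge\frac14\lfloor d/2\rfloor\lfloor\log_2(2T/d)\rfloor$.
\end{enumerate}
In particular, the optimal order is $d\log T$ for $\sigma=1$ and $T\ge d^2$.
\end{theorem}

\begin{proof}
(1) The learner maximizes the current centroid over $A_t$. It makes an update, with the vector $\hat a_t-a^{(t)}$, only if $\|\hat a_t-a^{(t)}\|_\infty>1/T$. Let $\gamma:=\sigma/(2d^2T^2)$. By Proposition~\ref{prop:prob} with $\lambda=d$ and a union bound, $\phi_0$ is $\gamma$-isolating for every $A_t$ with probability at least $1-1/T$. On this event, every update satisfies the hypothesis of Lemma~\ref{lem:cuts}(2) with $G=\sqrt d$ and $\tau=\gamma/(2T^2)$. So there are $O(d\log(dT/\sigma))$ updates, and each contributes at most $1$ to $E_T$. The other rounds contribute at most $1$ in total. The complementary event contributes at most $1$ to the expectation.

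(2) Write $\phi_0$ as a normalized vector of independent exponential variables. Then the ratios $p_i:=\phi_{0,2i-1}/(\phi_{0,2i-1}+\phi_{0,2i})$, for $i\le d/2$, are independent and uniform on $[0,1]$. Let $\mathbf e_j$ be the coordinate vectors. In the set
\begin{equation}\label{eq:pair}
\{(1-c)\mathbf e_{2i-1},\ c\,\mathbf e_{2i}\},
\end{equation}
the expert takes the first action if $p_i>c$ and the second if $p_i<c$. The two actions are at $\ell_\infty$-distance at least $1/2$.

Let $L:=\lfloor\log_2(2T/d)\rfloor$. For each $i$, and for $l=1,\dots,L$ in this order, present the sets \eqref{eq:pair} for all odd multiples $c\in(0,1)$ of $2^{-l}$. This takes at most $T$ rounds, and we fill the remaining rounds with singletons. Before level $l$, the observations determine the dyadic interval of length $2^{1-l}$ that contains $p_i$, and $p_i$ is conditionally uniform on it. Exactly one threshold of level $l$ lies in this interval, namely its midpoint. The answers at the other thresholds of that level are already determined. At the midpoint, the two actions are therefore equally likely given the past, and the expected error is at least $1/4$. Summing over $i$ and $l$ proves (2).
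\end{proof}

\begin{remark}\label{rem:regret}
A bound on the lost reward alone cannot give Theorem~\ref{thm:online}. Let $d=2$, and in round $t$ use \eqref{eq:pair} with $c$ equal to the midpoint of the dyadic interval of length $2^{1-t}$ that contains $p_1$. These sets depend on $\phi_0$. Every learner loses a total reward of at most $\sum_t2^{-t}\le1$, and yet $\mathbb E[E_T]\ge T/4$.
\end{remark}

\section{Examples}\label{sec:ex}

We first give three applications.

\begin{example}[mixed integer linear programming]
Let $\Phi=\Delta^d$, let $h$ be linear, and let each $X(s)$ be a finite union of polytopes. Theorem~\ref{thm:main}(1) gives a rate that depends on the program only through the range of the objectives. Theorem~\ref{thm:cg}(3) gives exact imitation in a number of iterations that is logarithmic in the number of vertices and independent of the encoding length of the coefficients.
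\end{example}

\begin{example}[mixed integer quadratic programming]
As in \cite{KE23a}, let $x\in\R^m$ and $h(x)=(-xx\tp,-x)$, and let $\Phi$ consist of the pairs $(B,b)$ with $B\succeq0$, $\Tr B=1$ and $\|b\|_\infty\le b_0$. This set spans the space of pairs of a symmetric matrix and a vector, so our assumptions hold with $d=m(m+3)/2$. The feature sets may have infinitely many extreme points, so the polyhedral results of \cite{K24} do not apply. Theorems~\ref{thm:main}(1) and \ref{thm:cg}(1) do apply. Since $\|x-x'\|\le\|h(x)-h(x')\|$, they also bound the mean distance between the decisions.
\end{example}

\begin{example}[arbitrary intention and perturbed objectives]
The randomness may lie in the objectives instead. Fix any $\phi_0\in\Delta^d$ and any non-empty sets $X(s^{(n)})\subset\{0,1\}^m$. Let $h(x)=Cx$, where the entries of $C\in[0,1]^{d\times m}$ are independent and each is uniform on an interval of length $\sigma$.

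Choose $i$ with $\phi_{0,i}\ge1/d$, and condition on all rows of $C$ except the $i$th. Then $C\tp\phi_0$ is uniform on a cube of side at least $\sigma/d$. Let $\gamma':=\delta\sigma/(Nmd)$, and apply Lemma~\ref{lem:iso} in $\R^m$ to the cube $Y$ with the same lowest corner and with sides shorter by $\gamma'$. By a union bound, $C\tp\phi_0$ is $\gamma'$-isolating for every $X(s^{(n)})$ with probability at least $1-\delta$.

On this event, since $\|Cx\|^2\le md\|x\|^2$, the intention $\phi_0$ is $\gamma$-isolating for every $A_n$ with $\gamma=\gamma'/(md)$. By the convexity of the squared norm, it is $\gamma$-isolating for $\bar A$. An iterate at which some decision differs from the expert's has $R\ge\gamma'/(2N)$. By Lemma~\ref{lem:sum}(1), Algorithm~\ref{alg:psg} with the rate \eqref{eq:ada} reproduces all the decisions after at most $16(Nmd)^3/(\delta\sigma)^2$ updates.
\end{example}

The remaining examples show what cannot be improved.

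\begin{example}[there is no rate for all intentions]\label{ex:worst}
Let $\Phi=\Delta^2$, $N=1$ and $a^{(1)}=(\frac12,\frac12)$. Consider any deterministic algorithm that accesses $A_1$ only through the solver, and any $K\ge1$. We construct a set $A_1\subset[0,1]^2$ of $2K+1$ points and an intention with unique maximizer $a^{(1)}$, such that each of the first $K$ queries has $W>1/6$.

Put $\theta:=1/(8K)$, $c_0:=\frac12$, $w_k:=\frac12\theta^k$ and $\mu_k:=\frac12(1-4\theta)^{k-1}$, so that $\mu_k\in[\frac14,\frac12]$ for $1\le k\le K$. Given the $k$th query $(p_k,1-p_k)$, choose $c_k=c_{k-1}\pm w_{k-1}/2$ with $|p_k-c_k|\ge w_{k-1}/2$. Add the two points
\[
a^{(1)}+\mu_k(1-c_k-w_k,\,-c_k-w_k),\qquad a^{(1)}-\mu_k(1-c_k+w_k,\,-c_k+w_k).
\]
At the weight $(p,1-p)$, the better of them exceeds $a^{(1)}$ in value by $f_k(p):=\mu_k(|p-c_k|-w_k)$. Answer the query with the earliest maximizer among the points added so far.

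The intervals $[c_k-w_k,c_k+w_k]$ are strictly nested, and $w_k\le2\theta|p_k-c_k|$. Hence $f_k(p_k)>0$, and for $j>k$,
\[
f_j(p_k)\le\mu_{k+1}(1+2\theta)|p_k-c_k|<\mu_k(1-2\theta)|p_k-c_k|\le f_k(p_k).
\]
So every answer is a maximizer over the final set, which consists of $a^{(1)}$ and the added points. Every added point is at distance at least $1/(4\sqrt2)>1/6$ from $a^{(1)}$. Finally, $f_k(c_K)<0$ for all $k$, so $a^{(1)}$ is the unique maximizer for $\phi_0=(c_K,1-c_K)$.
\end{example}

\begin{example}[the rate $K^{-1/2}$ is attained]\label{ex:rate}
Let $\Phi=\Delta^3$, $N=1$ and $\sigma=1$, and start Algorithm~\ref{alg:psg} at $(\frac13,\frac13,\frac13)$ with the rate \eqref{eq:ada}. Given $K$, let $m$ be the least even integer with $m\ge32\sqrt K$. With $\mathbf 1:=(1,1,1)$ and $t_i:=i/m$, let $A_1\subset[-5,5]^3$ consist of the points
\[
b_i:=2t_i(1,-1,0)-t_i^2\mathbf 1+\frac{\chi_i}{m^2}(8\mathbf e_3-5\cdot\mathbf 1),\qquad i=-m,\dots,m,
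\]
where $\chi_i=1$ for odd $i$ and $\chi_i=0$ for even $i$. For $\psi\in\Delta^3$ and $p:=\psi_1-\psi_2$, we have
\[
\psi\tp b_i=p^2-(p-t_i)^2+\chi_i(8\psi_3-5)/m^2 .
\]
If $\psi_3<\frac12$, every odd index is worse than the mean of its two neighbors, so the solver returns an even index. If $\psi_3>\frac34$, the odd index with $t_i$ nearest to $p$ is better than every even index. Thus the expert has an odd index on the event $\phi_{0,3}>\frac34$, which has probability $1/16$.

On this event, as long as the third coordinates of the iterates stay below $\frac12$, we have $\|g(\phi_k)\|>2/m$ and hence $\alpha_k<m/(2\sqrt k)$. The projection of $y$ onto $\Delta^3$ has coordinates $\max\{y_j-\nu,0\}$ with $\nu\ge(y_1+y_2+y_3-1)/3$. The third coordinate of $g(\phi_k)$ minus the mean of its coordinates equals $-16/(3m^2)$. So one step raises the third coordinate of the iterate by at most $16\alpha_k/(3m^2)$. The total increase in $K$ steps is less than $16\sqrt K/(3m)\le\frac16$. By induction, the third coordinate stays below $\frac12$, and
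\[
W(\mathbb P_E,\mathbb P_{\phi_k})>\frac2m\ge\frac1{17\sqrt K}\qquad\text{for all }k\le K .
\]
\end{example}

\begin{example}[the probability in Proposition~\ref{prop:prob} is sharp]
Let $\Phi=\Delta^d$, $\sigma=1$ and $A=\{0,M\}^d$. An intention is $\gamma$-isolating if and only if all its coordinates are at least $\gamma M/2$. For $\gamma dM\le2$, this has probability $(1-\gamma dM/2)^{d-1}$. For small $\gamma$, the probability of failure is therefore of order $d^2M\gamma=d\lambda\gamma$.
\end{example}

\section{Related work}\label{sec:related}

\subsection*{Convergence and imitation of WIRL}

The closest results are those of Kitaoka \cite{K24,K26a}. For polyhedral feature sets and a unique optimal action, he bounds the number of iterations by the inverse square of a margin. He shows that the margin is at least inverse polynomial for M-convex sets, and that it can be exponentially small in $d$ for general integer programs. His online mistake bounds \cite{K26b} also grow with the inverse margin. Sakaue, Bao and Tsuchiya \cite{SBT25} obtain finite regret by assuming that the loss of reward is at least proportional to the distance from the optimal action.

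These results cover every intention that satisfies their hypotheses, whereas ours exclude a set of probability $\delta$. In return, we assume no margin and no structure of the feasible sets. We prove the quadratic gap \eqref{eq:iso}, with a polynomial constant, for every compact set.

\subsection*{Online inverse optimization}

The cumulative loss of reward was bounded by $O(\sqrt T)$ in \cite{BPS17} and by $O(d\log T)$ in \cite{GGK21}. The latter work uses centroids and cutting planes, as we do in \S\ref{sec:cg}. The bound was recently improved to $O(d)$ \cite{D26,CGG26} and then to the optimal $O(\sqrt d)$ \cite{S26,GGL26}. These theorems allow arbitrary intentions and adaptively chosen states. By Remark~\ref{rem:regret}, no sublinear bound on the error of the actions is possible in that generality.

\subsection*{Isolation and smoothed analysis}

Random weights separate the best solution of a discrete problem from the second best \cite{MVV87}, and Beier and V\"ocking \cite{BV06} based the smoothed analysis of binary optimization on this gap. Blum and Dunagan \cite{BD02} proved that the perceptron method runs in polynomial time with high probability when the constraints of a linear program are perturbed. In Theorem~\ref{thm:main} the feasible sets are not perturbed, and they need not have a second best solution. Lemma~\ref{lem:iso} handles such sets by the two ideas credited in \S\ref{sec:psg}. Lemma~\ref{lem:key} then passes from one averaged set to the individual trajectories with no loss in $N$. The use of \eqref{eq:regret} together with a bound on the squared gradient is standard for smooth losses \cite{SST10}, and here \eqref{eq:key} takes the place of smoothness.

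\section{Conclusion}

We proved that, for all but a small fraction of intentions, WIRL minimizes the Wasserstein distance from which it was derived, at a polynomial rate and for arbitrary compact feasible sets. For integer programs it reproduces the expert exactly after polynomially many iterations. Example~\ref{ex:worst} shows that a rate for general feasible sets cannot hold for all intentions.

Two questions remain. We have shown that the exponent of $K$ for Algorithm~\ref{alg:psg} and the order $d\log T$ of the online error are sharp, but we do not know the best power of $d$ in Theorem~\ref{thm:main}. We also have no lower bound for generic intentions that matches Theorem~\ref{thm:cg}, so a method that makes fuller use of the solver's output might need fewer iterations.

\end{document}
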